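# The Size of an Equilibrated Ensemble for Several Observables of a Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain Monte Carlo calculations usually discard an initial stretch of samples. Skeel calls a starting state equilibrated for an observable if discarding samples does not reduce the mean square error of a long run, to second order. For one observable such a state always exists. For two it need not, and the start must then be drawn from a weighted ensemble of states. This article determines how large that ensemble has to be. For $k\ge2$ observables of a reversible finite-state chain with relaxation time at most $\tau\ge2$, the worst-case size is of order $k\ln^2\tau$, however many states the chain has. Without reversibility, and with $\tau$ defined by the second singular value, order $k\tau$ suffices. This is best possible when $k\ge2\log_2\tau$, and for fixed $k$ the worst case is at least of order $\tau^{1-1/k}$.

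## 1 Overview

A Monte Carlo simulation is normally divided into equilibration and production. Skeel [9] proposes a precise criterion for the dividing point: a state is equilibrated if a very long run started there is not improved by omitting its first $m$ samples, for any $m$. Central to the proposal is that a single state can be equilibrated, whereas only an ensemble can be in equilibrium.

The criterion refers to one observable, but a run is normally used for several. We show that for as few as two observables, no single state need meet it, and neither need any ensemble whose size is fixed in advance. For reversible chains, however, small ensembles always suffice. With $k\ge2$ observables and relaxation time $\tau$, the worst-case size is $k\ln^2\tau$, up to absolute constants.

The closest earlier work on small starting ensembles is that of Steinerberger and Thomas [10] and of Koehler, Lee, and Vuong [4, Sec. 7.2]. They speed up convergence by cancelling slow eigenvectors, at a cost of about one state for each. The number of slow eigenvectors cannot be bounded in terms of $\tau$, so that approach does not yield bounds of the present kind. Second-order expansions of the mean square error, on which the criterion rests, are also given by Awad and Glynn [1]. We know of no earlier bounds for simultaneous equilibration.

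Section 2 gives the definitions and states the result. In Section 3 we construct ensembles that handle all large values of $m$, and obtain upper and lower bounds for general chains. In Section 4 we add the assumption of reversibility. The small values of $m$ can then be handled much more economically, and an example shows that no further economy is possible. Section 5 discusses limitations and open questions.

## 2 Equilibrated Ensembles

Let $P$ be an irreducible transition matrix on a finite set, with stationary distribution $\pi$. Functions of the state are column vectors, and their products and inequalities are taken componentwise. Write $\eta(h)=\sum_x\eta_xh(x)$ and $\|h\|^2=\pi(h^2)$. Throughout, $\tau\ge2$, and the chain has *relaxation time at most* $\tau$, meaning that

$$\|Ph\|\le\theta\|h\|\quad\text{whenever }\pi(h)=0,\qquad\theta=1-1/\tau.\tag{1}$$

For a reversible chain this says that the nontrivial eigenvalues lie in $[-\theta,\theta]$. The letter $C$ denotes positive absolute constants, not always the same.

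Let $A$ be a nonconstant observable with mean $\mu=\pi(A)$, and put

$$v=\sum_{j\ge0}P^j(A-\mu),\qquad g=v^2-(Pv)^2,\qquad\alpha=\pi(g).$$

By (1),

$$\alpha\ge(1-\theta^2)\|v\|^2\ge\|v\|^2/\tau>0.\tag{2}$$

Let $\langle\mathbf D^2_{m,N}(x)\rangle$ be the mean square error of the average of $A(\mathbf x_m),\dots,A(\mathbf x_{N-1})$, given $\mathbf x_0=x$. Proposition 3 of [9] states that, for fixed $m$,

$$\langle\mathbf D^2_{m,N}(x)\rangle=\frac\alpha N+\frac{m\alpha+\beta+(P^mc)(x)}{N^2}+\mathcal O(N^{-3}),\tag{3}$$

where $\beta$ depends on neither $m$ nor $x$, and $c$ satisfies $(I-P)c=g-\alpha$.

**Definition 1** *An* ensemble *is a probability distribution $\eta$ for $\mathbf x_0$. Its* size *is the number of states of positive probability. Its* gain *from discarding $m$ samples is*

$$\Gamma_m=\frac1\alpha\lim_{N\to\infty}N^2\sum_x\eta_x\left\langle\mathbf D^2_{0,N}(x)-\mathbf D^2_{m,N}(x)\right\rangle.$$

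*The ensemble is* equilibrated *for $A$ if $\Gamma_m\le0$ for all $m\ge1$.*

For size one, this is Definition 2 of [9]. The gain is measured in samples: to this order, discarding is as beneficial as lengthening the run by $\Gamma_m$ steps. From (3),

$$\alpha\Gamma_m=\eta(F_m)-2m\alpha,\qquad F_m=\sum_{j=0}^{m-1}P^jg.\tag{4}$$

A state minimizing $c$ is equilibrated for $A$, by (3). The ensemble $\pi$ is equilibrated for every observable, by (4). But two observables may have no equilibrated state in common:

**Example 1** *Take the four states $(s,y)$ with $s=\pm1$ and $y=1,2$. At each step redraw $y$ uniformly, and with probability $1-\theta$ independently redraw $s$ as well. This chain is reversible. For $A_i=s(1_{y=i}-\theta/2)$ we have $v=s1_{y=i}$ and $g=1_{y=i}-\theta^2/4$. At a state with $y=i$,*

$$g=1-\theta^2/4>1-\theta^2/2=2\alpha,$$

*so $\Gamma_1>0$. Every state therefore fails for $A_1$ or for $A_2$.*

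**Definition 2** *Let $M(k,\tau)$ be the least number such that, for every finite-state chain satisfying (1) and any $k$ observables, some ensemble of at most that size is equilibrated for all of them. Define $M_{\rm rev}(k,\tau)$ in the same way for reversible chains.*

Thus $M(1,\tau)=1$. The next two sections prove the following:

**Theorem 1** *Let $k\ge2$ and $\tau\ge2$.*

*(a) $C^{-1}k\ln^2\tau\le M_{\rm rev}(k,\tau)\le Ck\ln^2\tau$.*

*(b) $M(k,\tau)\le Ck\tau$. If $k\ge2\log_2\tau$, then $M(k,\tau)\ge C^{-1}k\tau$.*

*(c) $M(k,\tau)\ge C_k^{-1}\tau^{1-1/k}$, where $C_k$ depends only on $k$.*

## 3 General Finite-State Markov Processes

We first need a way to thin a distribution while preserving a few averages exactly and infinitely many approximately. The next result is a variant of the partial coloring method of discrepancy theory [5], whose use for approximate Carathéodory theorems is developed in [8]. We give a direct proof.

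**Proposition 1** *Let $\rho$ be a distribution on a finite set, let $H$ be a set of $d$ functions, and suppose that $\sum_j\rho(a_j^2)\le k^2$ for functions $a_1,a_2,\dots$ and some $k\ge1$. Then there is an ensemble $\eta$ of size at most $2d+26k+4$, supported within the support of $\rho$, such that*

$$\eta(h)=\rho(h)\quad\text{for }h\in H,\qquad|\eta(a_j)-\rho(a_j)|\le1\quad\text{for all }j.$$

*Proof.* Restrict everything to the support of $\rho$. Functions with $\max|a_j|\le1/2$ may be dropped, which leaves finitely many. Put $\omega=k^2+\sum_ja_j^2$. Consider the distributions $\eta=\rho+z$ that satisfy the two displayed conditions, as well as $z(\omega)=0$ and $|z_x|\le1/k$ for all $x$. On this compact set, minimize

$$\Psi(z)=\sum_jz(a_j)^2-3\sum_x\omega(x)z_x^2.$$

At a minimizer $\Psi(z)\le\Psi(0)=0$, so

$$\sum_jz(a_j)^2\le\frac3k\sum_x\omega(x)(\eta_x+\rho_x)=\frac6k\rho(\omega)\le12k.$$

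Hence at most $12k$ of the $a_j$ are tight, in the sense that $|z(a_j)|=1$. Also, at most $2k$ states have $|z_x|=1/k$. Let $U$ be the set of all other states with $\eta_x>0$.

Suppose that $|U|>2(d+2+12k)$. The vectors $y$ supported on $U$ that annihilate $1$, $\omega$, $H$, and the tight $a_j$ then form a subspace of dimension greater than $|U|/2$. Relative to the inner product $\sum_x\omega(x)y_xy'_x$ on $\mathbb R^U$, the nonnegative form $\sum_jy(a_j)^2$ has trace at most $|U|$. So does its restriction to the subspace. Some $y\ne0$ in the subspace therefore satisfies $\sum_jy(a_j)^2\le2\sum_x\omega(x)y_x^2$, whence $\Psi(y)<0$.

For small $\varepsilon>0$, both $z\pm\varepsilon y$ are admissible, and the average of $\Psi$ at these points is $\Psi(z)+\varepsilon^2\Psi(y)$. This contradicts minimality. □

For the upper bounds, scale each observable so that $\alpha=1$. Then $\|v\|^2\le\tau$, by (2). Put

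$$q=P(v^2)-(Pv)^2\ge0,\qquad G_m=\sum_{j=0}^{m-1}P^jq,$$

so that $\pi(q)=1$ and

$$F_m=G_m+v^2-P^m(v^2).\tag{5}$$

We have no bound on the second moment of $G_m$, so states where it is very large must be removed before Proposition 1 is applied. They are removed gradually, so as to preserve the cancellation between the last two terms of (5).

**Proposition 2** *Given $k$ observables scaled in this way, there is a distribution $\rho\le1.1\pi$ with the following properties. First, for each observable,*

$$\rho\left(v^2-P^m(v^2)\right)\le m/20\quad\text{for }m\ge1.\tag{6}$$

*Second, for any set $H$ of $d$ functions there is an ensemble $\eta$ of size at most $2d+Ck\ln\tau$ that agrees with $\rho$ on $H$ and satisfies, for each observable,*

$$\eta(F_m)\le1.32\,m+\rho(v^2)-\eta\left(P^m(v^2)\right)\quad\text{for }m\ge1.\tag{7}$$

*In particular, $\Gamma_m\le0$ for $m\ge2\tau$.*

*Proof.* Define a grid by $t_0=1$ and $t_{j+1}=\lceil1.1t_j\rceil$. Every integer $m\ge1$ has a grid point $t$ with $m\le t\le1.1m$. Let $T=(6000\tau)^2$. Summing over grid points,

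$$\sigma\stackrel{\rm def}=\sum_{t>T}t^{-1/2}\le22\,T^{-1/2}\le\frac1{253\tau}.$$

Let $B$ be the set of states at which $G_t>kt^{3/2}$ for some observable and some grid point $t>T$. Since $\pi(G_t)=t$, Markov's inequality gives $\pi(B)\le\sigma$.

Let $\hat P_{xy}=\pi_yP_{yx}/\pi_x$ be the time reversal. With $\delta=1/(22\tau)$, set

$$\chi=\min\Big\{1,\ \sum_{j\ge0}(1+\delta)^{-j}\hat P^j1_B\Big\},\qquad\rho_x=\frac{(1-\chi(x))\pi_x}{1-\pi(\chi)}.$$

We have $\pi(\chi)\le23\tau\sigma\le1/11$. Hence $\rho\le1.1\pi$, and $\rho$ vanishes on $B$. Moreover, $\hat P\chi\le(1+\delta)\chi\le\chi+\delta$, so $\hat P^m\chi\le\chi+m\delta$. Therefore

$$\rho\left(v^2-P^m(v^2)\right)=\frac{\pi\big(v^2(\hat P^m\chi-\chi)\big)}{1-\pi(\chi)}\le1.1\,m\delta\tau,$$

which is (6).

Next we use a truncation argument familiar from elliptic equations with integrable data [3]. For each observable and each grid point $t>T$, put $\ell=kt^{3/2}$, $W=\min\{G_t,\ell\}$, and $W'=G_t-W$. Since $W=\ell$ wherever $W'>0$,

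$$\pi\big(W(I-P)W'\big)=\ell\,\pi(W')-\pi(W\,PW')\ge0.$$

Together with (1), this gives

$$\frac1\tau\|W-\pi(W)\|^2\le\pi\big(W(I-P)W\big)\le\pi\big(W(I-P)G_t\big)=\pi\big(W(q-P^tq)\big)\le\ell.$$

Thus $a=10(W-\pi(W))/t$ satisfies $\rho(a^2)\le110\tau kt^{-1/2}$. The sum of $\rho(a^2)$ over observables and grid points is at most $110\tau k^2\sigma\le k^2$.

Enlarge $H$ by the functions $v^2$ and $G_t$, for all observables and all grid points $t\le T$. This adds at most $Ck\ln\tau$ functions. Apply Proposition 1 with the functions $a$. Because $W=G_t$ on the support of $\rho$, every grid point satisfies

$$\eta(G_t)\le\rho(G_t)+t/10\le1.2\,t.$$

Since $G_m$ is nondecreasing in $m$, we get $\eta(G_m)\le1.32\,m$ for all $m$, and (7) follows from (5). Finally, if $m\ge2\tau$, then $\rho(v^2)\le1.1\tau\le0.55\,m$, so $\eta(F_m)\le2m$. □

**Corollary 1** $M(k,\tau)\le Ck\tau$.

*Proof.* Let $H$ consist of the functions $P^m(v^2)$ with $m<2\tau$. For these $m$, (6) and (7) give $\eta(F_m)\le1.37\,m$. □

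Both of our lower bounds use the following construction.

**Example 2** *Let $R$ be a doubly stochastic matrix on a finite set $Y$, and take the states $(s,y)\in\{\pm1\}\times Y$. With probability $\theta$, keep $s$ and move $y$ according to $R$. Otherwise, draw a new state uniformly. Then $\pi$ is uniform and (1) holds. If $R$ is symmetric and positive semidefinite, so is $P$.*

*A nonzero function $w$ on $Y$ defines the observable $A=s(w-\theta Rw)$, for which*

$$v=sw,\qquad g=w^2-\theta^2(Rw)^2,\qquad P^jg=\theta^jR^jg+(1-\theta^j)\alpha.$$

*By (4), every ensemble satisfies*

$$\sum_{j=0}^{m-1}\theta^j\eta(R^jg)\le(2m+\Gamma_m)\alpha.\tag{8}$$

Only the marginal of $\eta$ on $Y$ appears in (8). We denote it by $\eta$ as well, and it is enough to bound its size from below.

**Proposition 3** *If $b\ge2$ and $1\le J<k$ are integers and $\tau\ge16b^{J+1}$, then*

$$M(k,\tau)\ge(k-J)b^J/32.$$

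*Proof.* Put $K=k-J$ and $d=b^J$. In Example 2 take $Y=\{1,\dots,K\}\times\mathbb Z_d$, and let $R$ send $(i,y)$ to $(i,y+1)$. For $w=1_U$ we have $g=1_U-\theta^2R1_U$ and $\alpha\le2\pi(U)/\tau$. Also,

$$\sum_{j=0}^{m-1}\theta^jR^jg=1_U+\sum_{j=1}^{m-1}(\theta^j-\theta^{j+1})R^j1_U-\theta^{m+1}R^m1_U.$$

By (8), an ensemble equilibrated for this observable satisfies

$$\eta(U)-\theta^{m+1}\eta(U-m)\le4m\,\pi(U)/\tau,\tag{9}$$

where the translation acts on the second coordinate.

Let $V_j=\{(i,y):b^j\text{ divides }y\}$. As the $k$ sets $U$, use $V_j\setminus V_{j+1}$ for $0\le j<J$ and the singletons $\{(i,0)\}$ for $1\le i\le K$. Suppose that $\eta$ is equilibrated for all of them.

For $U=V_j\setminus V_{j+1}$ and $m=rb^j$ with $1\le r<b$, we have $V_j-m=V_j$. So (9) gives

$$\eta(V_{j+1}-m)-\eta(V_{j+1})=\eta(U)-\eta(U-m)\le4b/\tau.$$

These translates, together with $V_{j+1}$, partition $V_j$. Hence $\eta(V_{j+1})\ge\eta(V_j)/b-4b/\tau$. Iterating from $\eta(V_0)=1$ and writing $p_i=\eta_{(i,0)}$,

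$$\sum_ip_i=\eta(V_J)\ge\frac1d-\frac{8b}\tau\ge\frac1{2d}.$$

Now apply (9) to $U=\{(i,0)\}$ with $m=d$. Since $1-\theta^{d+1}\ge d/(2\tau)$, we get $p_i\le8/(Kd)$. The $p_i$ that are at least $1/(4Kd)$ have sum at least $1/(4d)$, so there are at least $K/32$ of them. For each such $i$ and for $1\le m\le d$, (9) gives

$$\eta_{(i,-m)}\ge p_i-\frac4{K\tau}>0.$$

The size of $\eta$ is therefore at least $Kd/32$. □

If $k\ge2\log_2\tau$ and $\tau\ge64$, the choice $b=2$, $J=\lfloor\log_2\tau\rfloor-5$ gives $M(k,\tau)\ge k\tau/4096$. With Corollary 1 this proves Theorem 1(b), the lower bound for $\tau<64$ being a consequence of part (a). For part (c), take $J=k-1$ and $b=\lfloor(\tau/16)^{1/k}\rfloor$ if $\tau\ge2^{k+4}$, and use $M\ge1$ otherwise.

## 4 Reversible Finite-State Markov Processes

Suppose now that $\pi_xP_{xy}=\pi_yP_{yx}$. The eigenvalues of $P$ are then real, so for each parity of $m$ the function $P^mv$ varies smoothly with $\ln m$. This is the effect that gives real Vandermonde and Krylov matrices their low numerical rank [2]. We can exploit it for $v$, which is controlled in mean square, but not directly for $v^2$, which is controlled only in mean. Jensen's inequality reduces the second case to the first, at a cost that the factor 2 in (4) absorbs.

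**Proposition 4** $M_{\rm rev}(k,\tau)\le Ck\ln^2\tau$.

*Proof.* We apply Proposition 2, putting at most $C\ln^2\tau$ functions in $H$ for each observable. Only $m<2\tau$ needs attention. For $m=1,2,3$, include $P^m(v^2)$ in $H$, as in Corollary 1.

For $4\le m<2\tau$, let $u$ be the power of 2 with $4u\le m<8u$. Write $m=ju+r$ with $j\in\{3,4,5,6\}$ and $u\le r<2u$, and note that $r\le m/2$. By Jensen's inequality,

$$h_m\stackrel{\rm def}=P^{ju}\left((P^rv)^2\right)\le P^m(v^2).$$

Every eigenvalue satisfies $1-\lambda^{2r}\le r(1-\lambda^2)$, so

$$\pi\left(P^m(v^2)-h_m\right)=\|v\|^2-\|P^rv\|^2\le r\alpha=r.$$

Using $\rho\le1.1\pi$ and (6), we get

$$\rho(v^2-h_m)\le0.6\,m.\tag{10}$$

Decompose $v=\sum_\lambda v_\lambda$ into orthogonal eigenvectors. Put $z=1-r/(2u)\in(0,\frac12]$ and, for $\lambda\ne0$, $y_\lambda=-2u\ln|\lambda|$. Then $|\lambda|^r=e^{-y_\lambda}e^{zy_\lambda}$, whence

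$$P^rv=\sum_{l\ge0}z^lw_l,\qquad w_l=\sum_{\lambda\ne0}(\operatorname{sgn}\lambda)^r\,e^{-y_\lambda}\frac{y_\lambda^l}{l!}\,v_\lambda.$$

The functions $w_l$ depend on $m$ only through $u$ and the parity of $r$. The weights $e^{-y}y^l/l!$ are nonnegative and sum to one, so $\sum_l\|w_l\|^2\le\|v\|^2\le\tau$. By the Cauchy–Schwarz inequality,

$$(P^rv)^2=\sum_{l\ge0}z^lb_l,\qquad b_l=\sum_{i=0}^lw_iw_{l-i},\qquad\pi(|b_l|)\le\tau.$$

Let $p=\lceil\log_2(16\tau)\rceil$. The sum of the terms with $l\ge p$ is bounded in modulus by $E=\sum_{l\ge p}2^{-l}|b_l|$, and $\pi(E)\le1/8$.

Include in $H$ the functions $P^{ju}b_0,\dots,P^{ju}b_{p-1}$ and $P^{ju}E$. There are at most $\log_2\tau$ values of $u$, four values of $j$, and two parities, so the count is as claimed. Since $\eta$ and $\rho$ agree on $H$,

$$|\eta(h_m)-\rho(h_m)|\le\eta(P^{ju}E)+\rho(P^{ju}E)=2\rho(P^{ju}E)\le0.275\le0.08\,m.$$

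Now (7) and (10) give $\eta(F_m)\le(1.32+0.6+0.08)\,m=2m$. □

One logarithm in this bound counts time scales and the other counts digits of accuracy. To show that both are needed, we use decay rates spaced like the points in Newman's rational approximation of $|x|$ [6]. The product estimate in the next proof is of the kind introduced there.

**Proposition 5** *For $1\le i\le d$, let $r_i=\frac13e^{-i/\sqrt d}$ and $Z_i=(1-r_i)/(1+r_i)$. If*

$$\Big|\sum_{i=1}^da_i(1-Z_i^n)\Big|\le n\quad\text{for all integers }n\ge1,$$

*then $|a_i|\le e^{C\sqrt d}$ for every $i$.*

*Proof.* Fix $i$, and let

$$f(z)=(1-z)\prod_{j\ne i}\frac{z-Z_j}{1-Z_jz}=\sum_{n\ge0}f_nz^n.$$

Put $h=r_d/(2d)$. Since $1-Z_j\ge r_d$, the function $f$ is analytic for $|z|\le1+h$. On the boundary circle, each quotient has its largest modulus at $z=1+h$, where it equals

$$1+\frac{h(1+Z_j)}{1-Z_j-Z_jh}\le1+\frac2d.$$

Cauchy's estimate gives $|f_n|\le3e^2(1+h)^{-n}$, so $\sum_nn|f_n|\le Cd^2/r_d^2$. Because $f$ vanishes at $1$ and at every $Z_j$ with $j\ne i$,

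$$|a_if(Z_i)|=\Big|\sum_nf_n\sum_ja_j(1-Z_j^n)\Big|\le Cd^2/r_d^2.$$

On the other hand,

$$\frac{|Z_i-Z_j|}{1-Z_iZ_j}=\frac{|r_i-r_j|}{r_i+r_j}=\tanh\frac{|i-j|}{2\sqrt d}.$$

The function $-\ln\tanh t$ is positive, decreasing, and integrable on $(0,\infty)$. Each value of $|i-j|$ occurs at most twice, so

$$|f(Z_i)|\ge r_d\exp\Big(4\sqrt d\int_0^\infty\ln\tanh t\,{\rm d}t\Big)\ge e^{-C\sqrt d}.$$

The two estimates give the result. □

The lower bound holds even if a gain of $L$ samples is tolerated:

**Proposition 6** *Let $k\ge2$ and $L\ge1$ be integers, and let $\tau\ge2L$. There is a symmetric positive semidefinite chain satisfying (1), with at most $k$ observables, such that every ensemble having $\sup_m\Gamma_m\le L$ for each of these observables has size at least $C^{-1}k\ln^2(\tau/L)$.*

*Proof.* Let $C_0\ge3$ be an absolute constant to be chosen, and put

$$K=\lfloor k/2\rfloor,\qquad d=\left\lfloor C_0^{-2}\ln^2(\tau/L)\right\rfloor.$$

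Then $L/\tau\le e^{-C_0\sqrt d}$. It suffices to force a size of at least $K(d+1)/36$.

Suppose first that $d\ge1$. With $Z_i$ as in Proposition 5, set $z_i=Z_i^{1/L}$ and $\lambda_i=z_i/\theta$. We have

$$\tfrac12\le Z_i\le1-r_d\le1-L/\tau\le\theta^L.$$

Hence $0<\lambda_1<\dots<\lambda_d\le1$ and $0<1-z_i\le1/L$.

We realize these eigenvalues by the construction of Perfect and Mirsky [7]. On $\{0,\dots,d\}$, let $\Pi_j$ replace coordinates $0,\dots,j$ by their average and leave the others unchanged. With $\lambda_0=0$ and $\lambda_{d+1}=1$, the matrix

$$S=\sum_{j=0}^d(\lambda_{j+1}-\lambda_j)\Pi_j$$

is stochastic, symmetric, and positive semidefinite. For $1\le i\le d$, let

$$\varphi_i=(\underbrace{1,\dots,1}_{i},-i,0,\dots,0)^{\mathsf T}\big/\sqrt{i(i+1)}.$$

These vectors form a Euclidean orthonormal basis of the vectors with zero sum. Since $\Pi_j\varphi_i$ is $\varphi_i$ for $j<i$ and zero otherwise, $S\varphi_i=\lambda_i\varphi_i$. Put $\varphi=d^{-1/2}\sum_i\varphi_i$. Bounding components by Euclidean norms gives

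$$|\varphi|\le1,\qquad|S\varphi|\le1,\qquad|\varphi-\theta S\varphi|\le1/L.\tag{11}$$

If $d=0$, take $S=[1]$ and $\varphi=0$ instead.

In Example 2, let $R$ be block diagonal with $K$ copies of $S$. Put $\gamma=1-\theta^2$ and $\varepsilon=\frac12\sqrt{\gamma L}\le\sqrt{L/\tau}$. To each block attach two observables, given by $w=1\pm\varepsilon\varphi$ on the block and $w=0$ elsewhere. Then $g$ vanishes off the block, and on it

$$g=\gamma+\varepsilon^2\left(\varphi^2-\theta^2(S\varphi)^2\right)\pm2\varepsilon(\varphi-\theta^2S\varphi).$$

By (11), the middle term has modulus at most $2\varepsilon^2/L=\gamma/2$. The last term has zero sum, so $\alpha\le3\gamma/(2K)$.

Let $\eta$ be an ensemble as in the statement. Suppose that it gives the block probability $p>0$, with conditional distribution $\xi$ on $\{0,\dots,d\}$. For $m=Ln$ we have $2m+\Gamma_m\le3Ln$, so (8) gives, for both signs,

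$$p\Big(\frac\gamma2\sum_{j=0}^{Ln-1}\theta^j\pm2\varepsilon X_n\Big)\le\frac{9Ln\gamma}{2K},\qquad X_n=\sum_{j=0}^{Ln-1}\theta^j\xi\left(S^j(\varphi-\theta^2S\varphi)\right).\tag{12}$$

Average the two inequalities for $n=1$. Since $\theta^j\ge1/2$ for $j<L$, we obtain $p\le18/K$. Blocks with $p\ge1/(2K)$ carry at least half of the probability, so there are at least $K/36$ of them. This settles the case $d=0$.

For $d\ge1$, we show that $\xi$ is positive throughout each of these blocks. There (12) gives $2\varepsilon|X_n|\le9Ln\gamma=36\varepsilon^2n$, that is, $|X_n|\le18\varepsilon n$. Summing the geometric series,

$$X_n=\frac1{\sqrt d}\sum_{i=1}^da_i(1-Z_i^n),\qquad a_i=\frac{1-\theta z_i}{1-z_i}\,\xi(\varphi_i).$$

By Proposition 5,

$$|\xi(\varphi_i)|\le|a_i|\le18\varepsilon\sqrt d\,e^{C\sqrt d}.$$

The Euclidean distance from $\xi$ to the uniform distribution is therefore at most $18d\,e^{(C-C_0/2)\sqrt d}$. Choose $C_0$ so that this is less than $1/(d+1)$ for every $d\ge1$. Then all $d+1$ components of $\xi$ are positive. □

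Propositions 4 and 6, with $L=1$, prove Theorem 1(a). Taking $L=\lfloor\sqrt\tau\rfloor$ for $\tau\ge4$ shows that the order $k\ln^2\tau$ is unchanged even if that many samples may be wasted.

The first open question of [9] asks whether the infinitely many conditions $\Gamma_m\le0$ can be replaced by a short test. For ensembles, there is a limit to how short a linear test can be:

**Corollary 2** *For every $\tau\ge2$ there are a reversible chain satisfying (1) and a single observable with the following property. If a list of $d$ linear inequalities in $\eta$ holds for $\eta=\pi$ and implies that the ensemble $\eta$ is equilibrated, then $2d+1\ge C^{-1}\ln^2\tau$.*

*Proof.* Use Proposition 6 with $k=2$ and $L=1$. Suppose that each of the two observables has such a list, of length at most $d$. By Carathéodory's theorem, some ensemble of size at most $2d+1$ agrees with $\pi$ on all the functions in both lists. It is equilibrated for both observables, so the bound follows for at least one of them. □

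In particular, this applies to any test that checks $\Gamma_m\le0$ for selected values of $m$, even if the selection depends on the chain and the observable.

## 5 Discussion

The distinction in [9] between an equilibrated state and an ensemble in equilibrium depends on there being one observable. With two or more, equilibration is in general also a property of an ensemble. For reversible chains that ensemble can be very small compared with the state space, and its worst-case size is now known up to a constant factor. Without reversibility, a power of the relaxation time can be required.

The lower bounds concern the worst case, and the upper bounds are existence results that allow unequal weights and use full knowledge of $P$. This leaves a practical question:

**Open question 1** *For a reversible chain, how much simulation is needed to find an equilibrated ensemble of size $\mathcal O(k\ln^2\tau)$?*

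For general chains, our bounds match only when the number of observables grows with $\tau$:

**Open question 2** *For fixed $k\ge2$, where between $\tau^{1-1/k}$ and $\tau$ does $M(k,\tau)$ lie?*

## References

[1] H. P. Awad and P. W. Glynn. On the theoretical comparison of low-bias steady-state estimators. *ACM Trans. Model. Comput. Simul.*, 17(1), 2007.

[2] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38(4):1227–1248, 2017.

[3] L. Boccardo and T. Gallouët. Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.*, 87:149–169, 1989.

[4] F. Koehler, H. Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.

[5] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44(5):1573–1582, 2015.

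[6] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11:11–14, 1964.

[7] H. Perfect and L. Mirsky. Spectral properties of doubly-stochastic matrices. *Monatsh. Math.*, 69:35–57, 1965.

[8] V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

[9] R. D. Skeel. Towards a definition of equilibration for Markov chains. Manuscript, Purdue University, May 9, 2010.

[10] S. Steinerberger and R. R. Thomas. Random walks, equidistribution and graphical designs. arXiv:2206.05346, 2022.
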